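# Correcting a Provisional Q-Matrix in Restricted Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Q-matrix of a diagnostic test is usually drafted by experts and then corrected from response data. This paper asks how long a test must be if the response distribution, together with a draft that is wrong in at most $t$ unknown rows, is to determine the Q-matrix for all parameter values. We assume a known number $K$ of binary attributes and positive class proportions. Each item depends only on its required attributes. Its success probability is highest exactly when all of them are present and is lowest when none is, with no further monotonicity imposed. We first give a sufficient condition that uses a single identity submatrix. It yields a test with 21 items on 12 attributes in which any one wrong row can be corrected, although the Q-matrix is not identifiable from the data alone. We then show that, among tests containing an identity submatrix, the shortest one correcting $t$ rows has
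$$K+\min\{K,\ t\log K/\log\log K\}+o(K)$$
items, uniformly in $t$. A nearly correct draft therefore halves the required length, whereas a draft that may be wrong in a fixed fraction of its rows saves nothing to first order.

**Keywords:** Restricted latent class models; Q-matrix validation; local identifiability; test design; error-correcting codes.

## 1 Introduction

**Diagnostic models with a provisional Q-matrix.** Restricted latent class models explain the responses to $J$ binary items by $K$ binary attributes. A $J\times K$ binary matrix $Q$ records which attributes each item requires. In applications this matrix is seldom either known or wholly unknown. Experts supply a provisional matrix, most of whose rows are believed to be right, and the data are used to repair the others. Procedures for doing so include those of Chiu (2013) and de la Torre and Chiu (2016), and the stepwise method of Xu and Shang (2018, Section 4.2).

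**Identifiability issues and related literature.** Identifiability theory has treated the two extreme cases. Xu (2017) studied the parameters when $Q$ is known. For unknown $Q$, Xu and Shang (2018) proved identifiability when the test has two identity submatrices and further items that separate all comparable attribute profiles. This takes at least $2K+1$ items, and $3K$ when the items are conjunctive.

Later conditions for general models also rest on two full-rank blocks of items (Gu and Xu, 2021; Culpepper, 2023; Gu, 2025; Lee and Gu, 2025). Less is needed when the item type is known. Gu and Xu (2021) characterized joint identifiability of $Q$ and the parameters within the DINA model, and Lin and Xu (2026) removed the need for single-attribute items in Boolean factor models.

None of these results uses a provisional matrix. Xu and Shang (2018, Remark 4) suggested that, because $Q$ is discrete, it might be identifiable near a provisional matrix even when it is not identifiable globally. To our knowledge this suggestion has not been pursued. It leads to a quantitative question: *how many items does an expert's draft save, and how wrong may the draft be?*

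**Main contributions.** We treat the Q-matrix as a codeword and study the number of rows that must be changed to reach a different matrix that can fit the same data. All results concern the model class of Section 2 and *complete* tests, which have a single-attribute item for every attribute.

The first aim is to give checkable conditions for correction. Suppose that, besides one identity submatrix, each attribute is required by $2t+1\ge3$ items, and that no two attributes share more than one item. Then any $t$ wrong rows can be corrected, whatever the item types. The wrong rows may lie in the identity submatrix itself. For fixed $t$ such tests need only $K+O(\sqrt K)$ items. Some of them are not identifiable globally, which confirms the suggestion of Xu and Shang.

The second aim is to determine the shortest complete test that corrects $t$ rows. We prove matching upper and lower bounds, including the leading constant. To first order, each wrong row costs $\log K/\log\log K$ items, until the test reaches $2K$ items and the draft is no longer needed.

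Section 2 specifies the models and Section 3 gives the identifiability results. Section 4 determines the test length, Section 5 treats estimation, and Section 6 is a discussion. Proofs are in the Appendix.

## 2 Q-restricted latent class models

Let $K\ge2$ be known and write $[K]=\{1,\dots,K\}$. We identify row $j$ of $Q$ with the set $q_j\subseteq[K]$ of required attributes. For $\alpha\in\{0,1\}^K$, the relation $\alpha\succeq q_j$ means that $\alpha_k=1$ for all $k\in q_j$. We write $\alpha_S$ for a subvector, $\mathbf 0$ and $\mathbf 1$ for constant vectors, and $e_k$ for a unit vector. Logarithms are natural unless a base is shown.

A subject has profile $\alpha$ with probability $p_\alpha$. Given $\alpha$, the responses $R_1,\dots,R_J$ are independent Bernoulli variables with means $\theta_{j,\alpha}\in(0,1)$. Let $\mathbb P(Q,\Theta,p)$ denote their marginal distribution. The pair $(\Theta,p)$ is *admissible* for $Q$ if every $p_\alpha$ is positive and every item satisfies the following.

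- **A1** $\theta_{j,\alpha}$ depends on $\alpha$ only through $\alpha_{q_j}$.
- **A2** $\theta_{j,\mathbf 1}>\theta_{j,\alpha}\ge\theta_{j,\mathbf 0}$ whenever $\alpha\not\succeq q_j$.

These assumptions combine constraint (2) of Xu and Shang (2018) with the parametrization (5) used by their estimator. Their identifiability theorem does not assume A1, although all their examples satisfy it.

**Example 1 (Common item types).** A DINA item (Junker and Sijtsma, 2001) has one success probability when $\alpha\succeq q_j$ and a smaller one otherwise. The reduced RUM also satisfies A1 and A2, as does the log-linear model (Henson et al., 2009) under the inequalities in A2. Different items may have different types, and the types are unknown.

When $Q$ is complete (Chiu et al., 2009), we number the items so that $q_k=\{k\}$ for $k\le K$ and call item $k$ the *anchor* of attribute $k$. All other items are *non-anchors*, even if they require a single attribute.

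## 3 Identifiability results

Write $Q\sim\bar Q$ if the two matrices agree up to a column permutation. Let $\Delta(Q,\bar Q)$ be the number of rows in which they differ.

**Definition 1.** A $J\times K$ matrix $\bar Q\nsim Q$ is a *rival* of $Q$ if $\mathbb P(Q,\Theta,p)=\mathbb P(\bar Q,\bar\Theta,\bar p)$ for some pairs admissible for $Q$ and $\bar Q$ respectively. The *distance* $d(Q)$ is the minimum of $\Delta(Q,\bar Q)$ over all rivals, and is $\infty$ if there is none.

**Definition 2.** The matrix $Q$ is *$t$-correctable* if the following holds for every admissible $(\Theta,p)$ and every provisional matrix $Q^{(0)}$ with $\Delta(Q,Q^{(0)})\le t$. Any $\bar Q$ with $\Delta(\bar Q,Q^{(0)})\le t$ that reproduces $\mathbb P(Q,\Theta,p)$ with admissible parameters satisfies $\bar Q\sim Q$.

As for codes (Hamming, 1950),
$$Q\text{ is }t\text{-correctable}\iff d(Q)>2t. \tag{1}$$
One direction is the triangle inequality. For the other, place $Q^{(0)}$ halfway between $Q$ and a nearest rival. Identifiability from the data alone, at all admissible parameters, is the case $d(Q)=\infty$.

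Our sufficient condition removes attributes until the remaining problem needs no provisional matrix. Let $Q$ be complete. Fix a set $T$ of items, to be thought of as the rows changed by a rival, and call the other items *trusted*.

An attribute is *certified* if it belongs to $q_j$ for a non-anchor $j$ with two properties:

- Item $j$ and the anchors of all attributes in $q_j$ are trusted.
- For each $l\in q_j$ there is a non-anchor $j_l\ne j$, trusted or not, with $q_{j_l}\cap q_j=\{l\}$.

Starting from $W=[K]$, we allow two kinds of deletion.

- **D1** Delete a certified attribute from $W$.
- **D2** Delete a nonempty $B\subset W$ if at least $2^{|B|+1}-2$ trusted items have $q_j\cap W=B$.

A nonempty set $W$ is *terminal* if the columns of $Q$ indexed by $W$ consist, after reordering rows, of two identity matrices and a remaining block whose columns are nonzero and pairwise incomparable.

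**Theorem 1.** *Let $Q$ be complete. Suppose that, for every $T$ with $|T|\le r$ and every attribute $l$, some sequence of deletions ends at a terminal set containing $l$. Then $d(Q)>r$.*

**Corollary 1.** *Let $Q$ be complete. Suppose that every attribute is required by at least $n\ge3$ non-anchors, and that no two attributes are jointly required by more than one item. Then $d(Q)\ge n$, and $(\Theta,p)$ is identifiable once $Q$ is known. For $3\le n\le\sqrt K$ there is such a test with $J\le K+2n\lceil\sqrt K\rceil$.*

There is also a simple obstruction to correcting even one row.

**Proposition 1.** *Let $Q$ be complete. If, for some $k\ne l$, at most two items require $k$ but not $l$, then $d(Q)\le2$.*

**Corollary 2.** *Suppose that each attribute has exactly one single-attribute item, and that no two attributes are jointly required by more than one item. Then $Q$ is 1-correctable if and only if every attribute is required by at least four items.*

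**Example 2 (Correctable but not identifiable).** Let $K=12$, and let $Q$ consist of $I_{12}$ followed by the incidence matrix of the affine plane of order three:
$$
\left(\begin{array}{ccc|ccc|ccc|ccc}
1&0&0&1&0&0&1&0&0&1&0&0\\
1&0&0&0&1&0&0&1&0&0&1&0\\
1&0&0&0&0&1&0&0&1&0&0&1\\
0&1&0&1&0&0&0&0&1&0&1&0\\
0&1&0&0&1&0&1&0&0&0&0&1\\
0&1&0&0&0&1&0&1&0&1&0&0\\
0&0&1&1&0&0&0&1&0&0&0&1\\
0&0&1&0&1&0&0&0&1&1&0&0\\
0&0&1&0&0&1&1&0&0&0&1&0
\end{array}\right).
$$
By Corollary 2, this 21-item test is 1-correctable. Yet every distribution generated from it by DINA items is also generated by the all-ones Q-matrix (Appendix A.3). Hence $3\le d(Q)<\infty$. For comparison, the conditions of Xu and Shang need 36 DINA items when $K=12$.

**Remark 1.** The proof of Theorem 1 uses products of shifted responses, as in Xu (2017), and simultaneous diagonalization, which goes back to Anderson (1954). Incomparability of columns is the subset condition used, for example, by Lee and Gu (2025). The deletions resemble peeling decoders for erasure codes (Luby et al., 2001), and the designs in Corollary 1 are superimposed codes (Kautz and Singleton, 1964). The added difficulty here is that no row, anchors included, is known to be right.

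The next result constructs rivals. It shows that a rival can leave untouched the items that require many of the attributes it disturbs.

**Theorem 2.** *Let $Q$ be complete and put $h=\lceil11\log(J+1)\rceil$. Let $\{k\},B,L,V$ be disjoint sets of attributes with union $W$, and let $H$ be a set of items. Suppose that*

1. *$|V|\ge h$, and $|q_j\cap V|\ge h$ for all $j\in H$;*
2. *$2^{|L|}>2J(J+1)$;*
3. *every non-anchor outside $H$ that requires $k$ also requires an attribute in $B$.*

*Then $d(Q)\le\#\{j\notin H:\ q_j\cap W\ne\emptyset\}$.*

## 4 The length of a correctable test

Let $J^*(K,t)$ be the smallest number of rows of a complete $t$-correctable matrix with $K$ columns.

**Theorem 3.** *Consider the restricted models satisfying A1 and A2. As $K\to\infty$, uniformly in $t\ge0$,*
$$J^*(K,t)=K+\min\Big\{K,\ \frac{t\log K}{\log\log K}\Big\}+o(K).$$
*The shortest complete test with $d(Q)=\infty$ has $2K+o(K)$ items.*

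**Remark 2.** A complete test of length $K+o(K)$ can correct $t$ rows exactly when $t=o(K\log\log K/\log K)$. In that range the draft replaces a whole identity submatrix. If $t\ge\delta K$ for a fixed $\delta>0$, however small, the draft gives no first-order saving.

**Remark 3.** The factor $\log K/\log\log K$ has a simple source. Suppose a rival disturbs a fraction $\rho$ of the attributes. It must change the items that meet these attributes, except those that meet them more than about $\log K$ times. An item requiring $w$ attributes thus obstructs the rival only when $\rho w$ lies roughly between $1$ and $\log K$.

The rival may choose any $\rho$ between about $K^{-1/2}$ and $1$. This range contains about $\frac12\log K/\log\log K$ disjoint windows of ratio $\log K$, and each window must be defended by about $2t$ items.

**Remark 4.** The upper bound uses random sets of graded densities, as in Komlós and Greenberg (1985). The averaging over densities in the lower bound is in the spirit of Alon et al. (1991). The error term in Theorem 3 decays slowly relative to $K$, so for practical values of $K$ the relevant statements are Theorem 1 and its corollaries.

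## 5 Estimation with a provisional Q-matrix

For $\delta>0$, let $\Omega_\delta(Q)$ be the set of admissible pairs with $p_\alpha\ge\delta$, with $\delta\le\theta_{j,\alpha}\le1-\delta$, and with $\theta_{j,\mathbf 1}-\theta_{j,\alpha}\ge\delta$ whenever $\alpha\not\succeq q_j$. Given $N$ independent subjects, let $\hat Q$ maximize the likelihood over all $\bar Q$ with $\Delta(\bar Q,Q^{(0)})\le t$ and all parameters in $\Omega_\delta(\bar Q)$.

**Proposition 2.** *Suppose that the true $Q$ is $t$-correctable, that $\Delta(Q,Q^{(0)})\le t$, and that the true parameters lie in $\Omega_\delta(Q)$. Then there are constants $c_1,c_2>0$, not depending on $N$, such that $P(\hat Q\nsim Q)\le\exp(-c_1N+c_2)$.*

This is the form of bound in Proposition 1 of Xu and Shang (2018), but it also covers tests such as Example 2. It concerns the maximizer over the whole neighborhood. We do not claim that a greedy search finds that maximizer.

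## 6 Discussion

A bound on the number of wrong rows carries identifying information, and Theorem 3 measures that information in items. Three questions remain.

First, Theorem 3 has an additive error $o(K)$. For fixed $t\ge1$ we do not know whether the term of order $\sqrt K$ in Corollary 1 is needed. Second, the lower bound is proved for complete tests only. Third, the true model constructed for Theorem 2 is monotone in every attribute, but its rival is only shown to satisfy A1 and A2. If full monotonicity is imposed on all models, our sufficient conditions remain valid and the shortest length may be smaller.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $(Q,\Theta,p)$ and $(\bar Q,\bar\Theta,\bar p)$ be admissible models with the same distribution, and let $T=\{j:q_j\ne\bar q_j\}$. For an anchor $k$ write $g_k=\theta_{k,\mathbf 0}$ and $c_k=\theta_{k,\mathbf 1}$. This section uses only positivity of the proportions, A1, and the strict inequality in A2.

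**Lemma 1.** *If $k$ is certified, then $\bar g_k=g_k$ and $\bar c_k=c_k$.*

*Proof.* Let $j$ certify $k$ and put $S=q_j$. Let $X$ be the responses to the anchors of $S$, and let $Y$ be all responses other than $X$ and $R_j$. Define
$$A_{x,\gamma}=P(X=x\mid\alpha_S=\gamma),\qquad G_{\gamma,y}=P(\alpha_S=\gamma,\,Y=y).$$
Let $D$ be the diagonal matrix of success probabilities of item $j$ given $\alpha_S=\gamma$. Item $j$ and the anchors of $S$ are trusted, so the same definitions apply in the second model. The tables $P(X,Y)$ and $P(X,R_j=1,Y)$ give
$$AG=\bar A\bar G,\qquad ADG=\bar A\bar D\bar G. \tag{2}$$
Both $A$ and $\bar A$ are Kronecker products of invertible $2\times2$ matrices.

We claim that $G$ has full row rank. The items $j_l$, $l\in S$, are distinct non-anchors. For $S'\subseteq S$ consider the following function of $Y$:
$$f_{S'}=\prod_{l\notin S}(R_l-g_l)\prod_{l\in S'}\big(R_{j_l}-\theta_{j_l,\mathbf 1-e_l}\big).$$
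In the first model, its conditional mean vanishes unless $\alpha=\mathbf 1$ outside $S$. For such $\alpha$, item $j_l$ depends only on $\alpha_l$. By A2, the mean $E[f_{S'}\,I(\alpha_S=\gamma)]$ is therefore nonzero exactly when $\gamma_l=1$ for all $l\in S'$. These means form a triangular matrix with nonzero diagonal, which proves the claim.

It now follows from (2) that $ADA^{-1}=\bar A\bar D\bar A^{-1}$. In both models the largest eigenvalue is simple and belongs to $\gamma=\mathbf 1$. Its right eigenvector is the product Bernoulli distribution with means $(c_l)_{l\in S}$, so $\bar c_l=c_l$.

Its left eigenvector is the function $x\mapsto\prod_{l\in S}(x_l-g_l)$, which must be proportional to $\prod_{l\in S}(x_l-\bar g_l)$. Comparing the coefficients of degrees $|S|$ and $|S|-1$ gives $\bar g_l=g_l$. ∎

For $W\subseteq[K]$, let $F_W$ be the event that $\alpha_k=1$ for all $k\notin W$. Call an item *spent* for $W$ if it is trusted and $q_j\cap W=\emptyset$. Call $W$ *matched* if the responses to the unspent items have the same conditional distribution given $F_W$ in both models. The set $[K]$ is matched.

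**Lemma 2.** *Both kinds of deletion take matched sets to matched sets.*

*Proof.* Let $W'=W\setminus B$, where $B=\{k\}$ for D1. We construct a function $f$ of items that are unspent for $W$ and spent for $W'$. On $F_W$, its conditional mean given $\alpha$ will be $a\,I(\alpha_B=\mathbf 1)$ in the first model and $\bar a\,I(\alpha_B=\mathbf 1)$ in the second, with $a$ or $\bar a$ positive.

This suffices. For any function $u$ of the items unspent for $W'$, the fact that $W$ is matched gives
$$a\,P(F_{W'}\mid F_W)\,E[u\mid F_{W'}]=\bar a\,\bar P(F_{W'}\mid F_W)\,\bar E[u\mid F_{W'}].$$
Taking $u=1$ shows that the two prefactors are equal and positive, so they cancel.

For D1 take $f=R_k-g_k$ and apply Lemma 1.

For D2 put $n=2^{|B|}-1$ and take $2n$ trusted items with $q_j\cap W=B$. On $F_W$ their success probabilities are functions $\theta_j(\gamma)$ and $\bar\theta_j(\gamma)$ of $\gamma=\alpha_B$. Each is uniquely maximized at $\gamma=\mathbf 1$.

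Exchanging the two models in this step if necessary, we may assume that $n$ of these items have $\theta_j(\mathbf 1)\ge\bar\theta_j(\mathbf 1)$. Index them as $j'_\gamma$, and index the other $n$ as $j_\gamma$, for $\gamma\neq\mathbf 1$. Put
$$f=\prod_{\gamma\ne\mathbf 1}\big(R_{j_\gamma}-\theta_{j_\gamma}(\gamma)\big)\big(R_{j'_\gamma}-\bar\theta_{j'_\gamma}(\gamma)\big).$$
In each model, one factor has conditional mean zero when $\alpha_B\neq\mathbf 1$. In the first model, every factor has positive conditional mean when $\alpha_B=\mathbf 1$. ∎

**Lemma 3.** *If $W$ is matched and terminal, then the columns of $\bar Q$ indexed by $W$ are a permutation of those of $Q$.*

*Proof.* On spent items these columns vanish in both matrices. Discard the spent items and condition on $F_W$. This leaves two models on the attributes $W$ with the same distribution. Both satisfy positivity, A1 and the strict inequality in A2.

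Let $A_1,A_2$ be the square tables of response probabilities given $\alpha$ for the two identity blocks of $Q$. Let $\bar A_1,\bar A_2$ be the tables for the same items in the second model. Since
$$A_1\operatorname{diag}(p)A_2^\top=\bar A_1\operatorname{diag}(\bar p)\bar A_2^\top$$
is invertible, all four tables are invertible. Let $C$ be the set of remaining items. As in Lemma 1,
$$A_i\operatorname{diag}(\theta_{j,\cdot})A_i^{-1}=\bar A_i\operatorname{diag}(\bar\theta_{j,\cdot})\bar A_i^{-1},\qquad j\in C,\quad i=1,2. \tag{3}$$
The joint eigenvalues thus agree with multiplicity. Hence there is a bijection $\sigma$ of the profiles with $\theta_{j,\alpha}=\bar\theta_{j,\sigma(\alpha)}$ for all $j\in C$.

Let $C_k$ and $\bar C_k$ be the sets of items in $C$ that require $k$ in the two matrices. The items of $C$ on which $\alpha$ has less than the maximal success probability form the set
$$Z(\alpha)=\bigcup_{k:\alpha_k=0}C_k .$$
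Define $\bar Z$ likewise. Then $Z(\alpha)=\bar Z(\sigma(\alpha))$.

The $C_k$ are $|W|$ distinct minimal nonempty values of $Z$. Every minimal nonempty value of $\bar Z$ is one of the $\bar C_k$. After permuting the attributes of the second model, we therefore have $\bar C_k=C_k$ for all $k$.

The values $\emptyset$ and $C_k$ are attained only at $\mathbf 1$ and $\mathbf 1-e_k$ respectively. So $\sigma$ fixes these profiles, and their joint eigenspaces in (3) are one-dimensional. The corresponding columns of $A_i$ and $\bar A_i$ are proportional probability vectors, hence equal.

Thus the two models have the same success probabilities at $\mathbf 1$ and at each $\mathbf 1-e_k$, on every item. In either model, item $j$ requires $k$ exactly when its success probability is smaller at $\mathbf 1-e_k$ than at $\mathbf 1$. ∎

Now suppose $|T|\le r$. By hypothesis and Lemma 2, each attribute lies in a matched terminal set. By Lemma 3, each column of $Q$ occurs in $\bar Q$. The columns of a complete matrix are distinct, so $\bar Q\sim Q$. This proves Theorem 1. ∎

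### A.2 Proofs of Corollaries 1 and 2 and Proposition 1

**Lemma 4.** *Suppose a complete $Q$ has a collection of non-anchors in which each attribute is required at least $n\ge3$ times and each pair of attributes at most once. Then every $W$ with $1\le|W|\le n$ is terminal.*

*Proof.* At most $|W|-1<n$ items of the collection require both a given $k\in W$ and another attribute of $W$. So one item meets $W$ exactly in $\{k\}$. These items and the anchors give two identity matrices.

In the rest of the collection, each column indexed by $W$ has at least $n-1\ge2$ ones, and two columns share at most one. These columns are therefore nonzero and incomparable, and they remain so when further rows are added. ∎

*Proof of Corollary 1.* Let $|T|\le n-1$, and let $k$ have a trusted anchor. Say that an element of $T$ *spoils* a non-anchor $j$ if it is $j$ itself or the anchor of an attribute in $q_j$. Each element of $T$ spoils at most one of the non-anchors requiring $k$, so one of them, say $j$, is unspoiled.

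Each $l\in q_j$ is required by another non-anchor, and that item meets $q_j$ only in $l$. Hence $k$ is certified.

Given any attribute, D1 now reduces $[K]$ to a set of size at most $n$ containing it. Lemma 4 and Theorem 1 give $d(Q)\ge n$.

If $\bar Q=Q$, every attribute is certified, and Lemma 1 identifies the invertible table $A$ of all $K$ anchors. The vectors $Ap$ and $A(p_\alpha\theta_{j,\alpha})_\alpha$ for $j>K$ are observable, so $p$ and $\Theta$ are identified.

For existence, take a prime $a$ with $\lceil\sqrt K\rceil\le a\le2\lceil\sqrt K\rceil$ and identify the attributes with distinct points of $\mathbb F_a^2$. Choose $n$ directions. Each line in these directions that contains an attribute gives one item, requiring the attributes on it. There are at most $na$ such items. ∎

*Proof of Proposition 1.* The anchor of $k$ is one item requiring $k$ but not $l$. Let $j$ be the other, if it exists.

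Take $p$ uniform, and let every item other than $j$ be DINA with values $1/4$ and $3/4$. Give item $j$ the value $1/8$ if an attribute in $q_j\setminus\{k\}$ is missing. Otherwise give it the value $1/4$ or $3/4$ according as $\alpha_k=0$ or $1$.

The profiles with $\alpha_l=0$ fall into pairs $\{\alpha,\alpha+e_k\}$. Within a pair, only anchor $k$ and possibly item $j$ vary, and a varying item has values $(1/4,3/4)$. In every such pair, replace these values by $(1/8,2/3)$ and divide the pair's mass in the ratio $4:9$. Since
$$\tfrac4{13}\cdot\tfrac18+\tfrac9{13}\cdot\tfrac23=\tfrac12,\qquad \tfrac4{13}\cdot\tfrac1{64}+\tfrac9{13}\cdot\tfrac49=\tfrac5{16}=\tfrac12\big(\tfrac1{16}+\tfrac9{16}\big),$$
the response distribution is unchanged.

The new parameters are admissible for the matrix obtained by adding $l$ to the one or two rows concerned. That matrix has more ones than $Q$, so it is a rival. ∎

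*Proof of Corollary 2.* Sufficiency follows from Corollary 1 with $n=3$ and (1). Conversely, let $k$ be required by at most three items. Choose $l\neq k$ sharing an item with $k$ if possible, and arbitrarily otherwise. At most two items require $k$ but not $l$, so Proposition 1 applies. ∎

### A.3 Proof of Theorem 2 and verification of Example 2

For $a\in[0,1]^n$, let $P_a$ be the table of $n$ independent Bernoulli variables with means $a$. It is affine in each coordinate of $a$. In particular, two tables whose means differ in only one coordinate can be *merged*: any positive combination of them is a multiple of a single such table.

Merging frees latent classes. The next lemma uses the free classes to absorb small perturbations.

**Lemma 5.** *Let $\mathcal I\subseteq(0,1)$ be an open interval, let $a\in\mathcal I^n$, and let $u,v\in[0,1]^n$. For all real $\eta_1,\eta_2$ sufficiently near zero, $P_a+\eta_1P_u+\eta_2P_v$ is a nonnegative combination of at most $2n(n+1)+1$ tables with means in $\mathcal I^n$.*

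*Proof.* The map $\tau\mapsto P_{a+\tau(u-a)}$ is a polynomial of degree at most $n$. By interpolation at small values of $\tau$, the table $P_u$ is a linear combination of $n+1$ tables $P_b$ for which both $b$ and $2a-b$ lie in $\mathcal I^n$. The same holds for $P_v$. So $\eta_1P_u+\eta_2P_v$ is a combination of $2(n+1)$ such tables, with coefficients tending to zero with $\eta_1,\eta_2$.

Splitting one coordinate at a time gives
$$P_a=2^{-n}P_b+\sum_{i=1}^n2^{-i}P_{(b_1,\dots,b_{i-1},\,2a_i-b_i,\,a_{i+1},\dots,a_n)}.$$
Thus $-P_b$ equals $-2^nP_a$ plus a positive combination of $n$ tables with means in $\mathcal I^n$. Substitute this for each term with a negative coefficient. The coefficient of $P_a$ stays positive when $\eta_1,\eta_2$ are small. ∎

*Verification of Example 2.* Choose $0<u<v<1$ so that all DINA success probabilities lie in $\mathcal I=(u,v)$.

Attribute 1 is required by three non-anchors. Their other attributes form three disjoint triples, and two attributes are left over. Hence there are $7^3\cdot4=1372$ pairs $\{\alpha,\alpha+e_1\}$ on which only the first anchor varies. Merging these pairs leaves $4096-1372=2724$ tables.

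Use Lemma 5 to subtract a small positive multiple of $P_{u\mathbf 1}+P_{v\mathbf 1}$ from one of these tables, and add the two subtracted tables back as separate terms. There are now at most $2724+2\cdot21\cdot22+2=3650$ terms. Split one of the other terms into identical copies until there are 4096.

Assign $P_{u\mathbf 1}$ to profile $\mathbf 0$, assign $P_{v\mathbf 1}$ to profile $\mathbf 1$, and assign the rest arbitrarily. The result is admissible for the all-ones matrix. ∎

*Proof of Theorem 2.* Let $T=\{j\notin H:q_j\cap W\neq\emptyset\}$ and let $U$ be its complement. Thus $U$ consists of $H$ and the items disjoint from $W$. No anchor is in $H$, so anchor $k$ is in $T$.

*Step 1: the true model.* There are vectors $z_0,\dots,z_J\in\{0,1\}^V$ that are pairwise incomparable on $V$ and on each $q_j\cap V$ with $j\in H$. Indeed, for independent uniform vectors the probability of failure is at most $(J+1)^3(3/4)^h<1$. In particular, no $z_i$ is constant on any of these sets.

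Choose distinct numbers $y_0,\dots,y_J\in(1/4,3/4)$. Let items outside $H$ be DINA with values $1/4$ and $3/4$. For $j\in H$, put $\theta_{j,\alpha}=3/4$ if $\alpha\succeq q_j$, and otherwise put
$$\theta_{j,\alpha}=\max\big(\{1/4\}\cup\{y_i:\ \alpha\ge z_i\text{ on }q_j\cap V\}\big).$$
All items satisfy A1 and A2 and are monotone. Give profiles $\mathbf 0$ and $\mathbf 1$ a small mass $\eta>0$, and give every other profile mass one. We normalize at the end.

*Step 2: families of mergeable pairs.* Define
$$\mathcal G_i=\{\alpha:\ \alpha_V=z_i,\ \alpha_B=\mathbf 0,\ \alpha=\mathbf 1\text{ outside }W\},\qquad 0\le i\le J,$$
$$\mathcal G_*=\{\alpha:\ \alpha_L\ne\mathbf 0,\ \alpha=\mathbf 0\text{ outside }L\cup\{k\}\}.$$
These families are disjoint and contain neither $\mathbf 0$ nor $\mathbf 1$.

On $\mathcal G_i$, items in $H$ have value $y_i$ and items disjoint from $W$ have value $3/4$. So the items in $U$ have a common table $E_i$ there. On $\mathcal G_*$ they have a common table $E_*$, which is also their table at profile $\mathbf 0$.

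The table for $U$ that has value $y$ on $H$ and $3/4$ elsewhere is a polynomial in $y$ of degree at most $J$. By interpolation, the table for $U$ at profile $\mathbf 1$ equals $\sum_i\mu_iE_i$ for real numbers $\mu_i$ not depending on $\eta$.

Each family consists of $M$ pairs $\{\alpha,\alpha+e_k\}$, for some $M\ge2^{|L|}-1\ge2J(J+1)$. Within a pair only anchor $k$ varies. This is because items in $H$ are constant on the family, and every other non-anchor requiring $k$ has value $1/4$ by condition 3.

*Step 3: the rival.* Leave all success probabilities of items in $U$ unchanged. For items in $T$, raise the value at profile $\mathbf 1$ to $7/8$ and lower the value at profile $\mathbf 0$ to $1/8$.

The contribution of a family to the response distribution is its table for $U$, tensored with a sum of tables for $T$. The total distribution is therefore restored if we add
$$\eta\mu_i\big(P_{(3/4)\mathbf 1}-P_{(7/8)\mathbf 1}\big)\ \text{ to the sum for }\mathcal G_i,\qquad \eta\big(P_{(1/4)\mathbf 1}-P_{(1/8)\mathbf 1}\big)\ \text{ to the sum for }\mathcal G_*.$$

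In each family, merge the $M$ pairs and apply Lemma 5, with $\mathcal I=(1/8,7/8)$, to one merged table. For small $\eta$, the corrected sum is a positive combination of at most $M+2J(J+1)\le2M$ tables with means in $\mathcal I^T$. Split terms until there are exactly $2M$, and assign them and their coefficients to the profiles of the family.

For every $j\in T$, profile $\mathbf 1$ now has the strictly largest success probability and profile $\mathbf 0$ the smallest. After a common normalization, the new parameters are admissible for the matrix with $\bar q_j=[K]$ on $T$ and $\bar q_j=q_j$ on $U$. This matrix has more ones than $Q$, so it is a rival and $d(Q)\le|T|$. ∎

### A.4 Proof of Theorem 3

Put $\psi=\log K/\log\log K$ and fix $\varepsilon\in(0,1/2)$. Implied constants may depend on $\varepsilon$, but not on $t$ or $Q$.

**Lower bound.** Let $Q$ be complete with $x=J-K\le(1-\varepsilon)K$ non-anchors. We show that
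$$d(Q)\le(2+o(1))\,x/\psi+O(K/\log K). \tag{4}$$

*Choice of $k$, $B$ and $L$.* Put $w_1=\sqrt K/\log K$ and $w_2=\sqrt K$. Call an item *short* if $|q_j|\le w_1$ and *medium* if $|q_j|\le w_2$. Call an attribute a *hub* if more than $4w_2/\varepsilon$ medium non-anchors require it. Counting incidences gives three bounds:

- At most $\varepsilon K/4$ attributes are hubs.
- At most $\varepsilon K/4$ attributes are required by more than $4w_1/\varepsilon$ short non-anchors.
- At most $x$ attributes are the only non-hub required by some non-anchor.

Choose $k$ outside these three groups. Form $B$ by taking a non-hub other than $k$ from each short non-anchor that requires $k$. Let $L$ consist of $\lceil\log_2(2J(J+1)+1)\rceil$ further non-hubs.

The set $W_0=\{k\}\cup B\cup L$ has size $O(w_1)$ and contains no hub. Hence
$$\#\{\text{medium items meeting }W_0\}=O(w_1w_2)=O(K/\log K). \tag{5}$$

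*Choice of $V$ and $H$.* Let $h$ be as in Theorem 2, and put
$$v_j=|q_j\setminus W_0|,\qquad \phi(u)=\min(u,1)\,I(u<8h).$$
Then $\int_0^\infty\phi(u)\,du/u=1+\log(8h)=(1+o(1))\log\log K$.

The interval $[16h/w_1,\ 1/\log K]$ has measure $(\frac12+o(1))\log K$ under $d\rho/\rho$. By averaging, it contains a number $\rho$ with
$$\sum_{j>K}\phi(\rho v_j)\le(2+o(1))\,x/\psi .$$

Let $H=\{j:\rho v_j\ge8h\}$. Form $V$ by including each attribute outside $W_0$ independently with probability $\rho$. The variables $|V|$ and $|q_j\cap V|$, $j\in H$, are binomial with means at least $8h$. By Chernoff's inequality, condition 1 of Theorem 2 fails with probability at most $(J+1)e^{-3h}=o(1)$.

The expected number of items outside $H$ that meet $V$ is at most $\rho K+\sum_{j>K}\phi(\rho v_j)$. So some $V$ satisfies condition 1 together with
$$\#\{j\notin H:\ q_j\cap V\ne\emptyset\}\le(2+o(1))\,x/\psi+O(K/\log K). \tag{6}$$

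*Conclusion.* Every $j\notin H$ has $v_j<8h/\rho\le w_1/2$. For large $K$ it is therefore medium, since $|q_j|\le w_1/2+|W_0|\le w_2$.

Suppose such an item is a non-anchor requiring $k$. If it is short, it meets $B$ by construction. Otherwise it has more than $w_1/2>|L|+1$ attributes in $W_0$, and again it meets $B$. Thus condition 3 holds, and condition 2 holds by the choice of $L$. Theorem 2, with (5) and (6), gives (4).

If $Q$ is $t$-correctable, then (1) and (4) yield $x\ge t\psi-o(K)$. Hence
$$J^*(K,t)\ge K+\min\{(1-\varepsilon)K,\ t\psi\}-o(K). \tag{7}$$
Moreover, for large $K$, a complete matrix with $d(Q)=\infty$ must have $J>(2-\varepsilon)K$.

**Upper bound.** First take two identity matrices, and append to column $k$ the binary expansion of $k-1$ followed by its complement. Then $[K]$ is terminal, so $d(Q)=\infty$ by Theorem 1. This test has $2K+2\lceil\log_2K\rceil$ items. It settles the upper bound for $t>K/\psi$ and for the last assertion of Theorem 3.

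For smaller $t$ we use layers of items, each of which permits deletions over one range of sizes of $W$.

**Lemma 6.** *There is a constant $C=C(\varepsilon)$ with the following property. Let $\Lambda\ge2$, $C\Lambda\le s\le K$ and $r\ge0$. Then there is a collection of at most*
$$\frac r{1-\varepsilon}+C\,2^{C\Lambda}s\log(eK/s)$$
*items such that, whenever $|T|\le r$, $s/\Lambda\le|W|\le s$ and $l\in W$, rule D2 can delete a nonempty subset of $W\setminus\{l\}$.*

*Proof.* Put
$$\lambda=\log(6/\varepsilon),\qquad C=\max(6\lambda/\varepsilon,\ 12/\varepsilon^2),\qquad b=\lfloor6\lambda\Lambda/\varepsilon\rfloor.$$
Let a random set $S$ contain each attribute independently with probability $\lambda\Lambda/s\le\varepsilon/6$. Call $S$ *good* for $(W,l)$ if $l\notin S$ and $1\le|S\cap W|\le b$.

The probability that $l\in S$ is at most $\varepsilon/6$. The probability that $S\cap W$ is empty is at most $e^{-\lambda}=\varepsilon/6$. By Markov's inequality, the probability that $|S\cap W|>b$ is at most $\varepsilon/6$. So $S$ is good with probability at least $1-\varepsilon/2$.

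Draw $n=\lceil5\varepsilon^{-2}s\log(eK/s)\rceil$ independent sets. By Hoeffding's inequality, fewer than $(1-\varepsilon)n$ are good for a given pair $(W,l)$ with probability at most $e^{-n\varepsilon^2/2}\le(eK/s)^{-5s/2}$. There are at most $s(eK/s)^s\le(eK/s)^{2s}$ pairs. Hence some outcome has at least $(1-\varepsilon)n$ good sets for every pair.

For each nonempty drawn set, create $\lfloor r/((1-\varepsilon)n)\rfloor+2^{b+1}$ items with that set as their row. The total is at most $r/(1-\varepsilon)+n2^{b+1}$, which is within the stated bound.

Given $T$, some good set $S$ has at most $\lfloor r/((1-\varepsilon)n)\rfloor$ of its items in $T$. At least $2^{b+1}$ of its items are trusted, so D2 deletes $S\cap W$. ∎

Now let $t\le K/\psi$ and $r=2t$. Put
$$w=\lceil\sqrt{\log K}\,\rceil,\qquad \Lambda=\frac{\log K}{(\log\log K)^2},$$
$$s_1=\frac K{(\log K)^{1/3}},\qquad s_2=\frac{K\,2^{-C\Lambda}}{(\log K)^3},\qquad s_3=\Big\lceil\frac{\sqrt K}{\log K}\Big\rceil .$$
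For large $K$ we have $C\Lambda\le s_3<s_2<s_1<K$. The test consists of the $K$ anchors and four further groups of items.

*Group 1.* Arrange all but fewer than $w^2$ attributes in disjoint $w\times w$ squares. Take each horizontal and each vertical line of a square as an item. This uses at most $2K/w=o(K)$ items.

Each element of $T$ spoils at most one horizontal line. The attributes of an unspoiled horizontal line are certified, with the vertical lines serving as the items $j_l$. So if $|T|\le r$, rule D1 reduces $[K]$ to a set that contains any prescribed $l$ and has size at most $rw+w^2+1\le s_1$.

*Group 2.* Apply Lemma 6, with ratio $2$ in place of $\Lambda$, at $s=s_1,s_1/2,\dots$ for as long as $s>s_2$. There are $O(\Lambda)$ layers. Their total size is
$$O(r\Lambda)+O\big(s_1\log(eK/s_1)\big)=o(K).$$

*Group 3.* Apply Lemma 6 with ratio $\Lambda$ at $s=s_2,s_2/\Lambda,\dots$ for as long as $s>s_3$. The number of layers is at most
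$$1+\frac{\log(K/s_3)}{\log\Lambda}=\big(\tfrac12+o(1)\big)\psi.$$
Each has at most $r/(1-\varepsilon)+O(K/\log^2K)$ items. Their total size is at most $t\psi/(1-\varepsilon)+o(K)$.

*Group 4.* Take the non-anchors constructed in Corollary 1 with $n=s_3$. This uses $O(K/\log K)$ items.

Every size in $(s_3,s_1]$ lies in the range of a layer in Group 2 or Group 3. After the deletions provided by Group 1, we can therefore apply D2 repeatedly, always keeping $l$, until $|W|\le s_3$. By Group 4 and Lemma 4, this set is terminal. Theorem 1 gives $d(Q)>2t$, and so
$$J^*(K,t)\le K+t\psi/(1-\varepsilon)+o(K).$$
Together with (7), and since $\varepsilon$ is arbitrary, this proves Theorem 3. ∎

### A.5 Proof of Proposition 2

Let $P_0$ be the true distribution and $\hat P$ the empirical one. Let $\mathcal D$ be the set of distributions generated with parameters in $\Omega_\delta(\bar Q)$ by the candidates $\bar Q\nsim Q$. If $\mathcal D$ is empty there is nothing to prove.

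Otherwise $\mathcal D$ is compact, and it excludes $P_0$ because $Q$ is $t$-correctable. Hence the Kullback–Leibler divergence $\mathrm{KL}(P_0\,\|\,P)$ is at least some $\kappa>0$ on $\mathcal D$.

All cell probabilities are at least $\delta^J$. The average log-likelihood at $P_0$ therefore exceeds that at every $P\in\mathcal D$ by at least
$$\kappa-J\log(1/\delta)\,\|\hat P-P_0\|_1 .$$
An error requires this quantity to be nonpositive. Hoeffding's inequality, applied to each of the $2^J$ cells, gives the stated bound. ∎
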